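# Exact Rates for the Gaussian Approximation of Batched Adaptive Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Che, Jiang, Namkoong and Wang showed that Hessian-scaled M-estimators from $T$ adaptive batches of size $n$ converge jointly to a sequential Gaussian experiment. We remove their spectral gap, bounded gradient and Hessian stability assumptions, and we determine the rate of convergence. One batch contributes a Wasserstein error of optimal order $d/\sqrt n$ in dimension $d$, however small the sampling probabilities are. For fixed $T$ and $d$, the joint error is $O(n^{-1/2})$ for Thompson sampling and for policies with Lipschitz square roots. For the latter class, the previous bound without overlap was $n^{-1/6}$. For policies that are only Lipschitz, the exact worst-case order is $n^{-2^{-T}}$, so the approximation can fail after about $\log_2\log n$ batches. We also find the exact order for Hölder policies and for Lipschitz policies with an exploration floor.

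## 1 Introduction

Many adaptive experiments are run in a few large batches. A convenient way to plan one is to replace each batch by a single Gaussian observation and optimize the design in the resulting model. Che, Jiang, Namkoong and Wang [6] justify this for general loss minimization. They prove that the statistics $\hat\Psi_t=\sqrt n\,\hat H_t\hat\theta_t$, formed from the estimator and empirical Hessian of each batch, converge jointly to a sequential Gaussian experiment. Three issues remain.

- **Rarely sampled arms.** The theorem allows a singular Hessian, but its strong convexity assumption keeps the nonzero eigenvalues away from zero. In a multi-armed experiment, each sampling probability must then be zero or exceed a fixed constant. Thompson sampling violates this.
- **Accuracy.** The theorem gives no joint rate. For multi-armed sample means and policies with Lipschitz square roots, Che and Namkoong [7] obtain $n^{-1/6}$. They reach $n^{-1/2}$ under an overlap condition.
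- **Horizon.** The number of batches is fixed, so the theorem does not say how much adaptivity the approximation tolerates.

**Removing the spectral gap (Section 3.1).** We bound the error of one batch by $Cd/\sqrt n$, with no condition on small eigenvalues. This order is optimal in both $d$ and $n$. It yields the limit theorem of [6] under weaker assumptions on the loss and the policy.

**Exact rates over many batches (Section 3.2).** The noise in an arm sampled with probability $p$ has size $\sqrt p$. An error $\epsilon$ in one batch can therefore become $\sqrt\epsilon$ in the next. We show that this can happen in every batch, and we obtain matching upper and lower bounds in bounded Lipschitz distance. For fixed $d$ they are as follows.

| Policy class | Exact worst-case order |
|---|---|
| $\sqrt\pi$ Lipschitz (fixed $T$) | $n^{-1/2}$ |
| $\pi$ Hölder of order $\alpha<2$ (all $T$) | $n^{-(\alpha/2)^{T-1}/2}$ |
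| $\pi$ Lipschitz (all $T$) | $n^{-2^{-T}}$ |
| $\pi$ Lipschitz and $\pi\ge\delta$ (fixed $T$) | $n^{-1/2}\max(\delta,n^{-1/2})^{2^{1-T}-1}$ |

**Posterior states (Section 3.3).** For Thompson sampling without clipping, the batch statistics, allocations and posterior states all converge at rate $n^{-1/2}$.

Section 4 reviews related work. Proofs are in the appendices.

## 2 Batched Experiments

We use the model of [6], with $K$ arms and epochs $t=0,\dots,T-1$. In epoch $t$ the experimenter chooses an allocation $p(a\mid x)\ge0$ with $\sum_a p(a\mid x)\le1$. Each of $n$ independent units then receives a context $X\sim\mu_t$, an arm $A\sim p(\cdot\mid X)$, and a reward $R$ whose law depends on $(t,n,X,A)$. The true parameter is $\theta_n=\theta^*/\sqrt n\in\mathbb R^d$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix, and $\|u\|_Q^2=u^\top Qu$.

### 2.1 Batch Statistics

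The loss $\ell(\theta)=\ell(\theta\mid X,A,R)$ is convex and twice continuously differentiable on a convex set $\Theta$. A unit that receives no arm has loss zero. Let $\hat\theta_t$ minimize $\sum_{i=1}^n\ell_{t,i}$ over $\Theta$. We assume that a minimizer exists and is chosen by a fixed measurable rule. It may lie on the boundary. Set

$$
\hat H_t=\frac1n\sum_i\nabla^2\ell_{t,i}(\hat\theta_t),\qquad
\hat I_t=\frac1n\sum_i\nabla\ell_{t,i}(\hat\theta_t)\nabla\ell_{t,i}(\hat\theta_t)^\top,\qquad
\hat\Psi_t=\sqrt n\,\hat H_t\hat\theta_t .
$$

The batch summary is $\hat S_t=(\hat\Psi_t,\hat H_t,\hat I_t)$, and $\hat{\mathcal K}_t(p)$ denotes its law under allocation $p$. A summary consists of a vector and two positive semidefinite matrices. We use the norm $\|(\psi,H,I)\|=|\psi|+\|H\|+\|I\|$, and for a sequence of summaries we take the maximum over epochs. A policy is a family of measurable maps giving the allocations $\pi_t(\hat S_{0:t-1})$.

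With $g=\nabla\ell(\theta_n)$, the population matrices are

$$H_t(p)=\mathbb E_p\nabla^2\ell(\theta_n),\qquad I_t(p)=\mathbb E_p\,gg^\top .$$

### 2.2 Loss Models

Let $\mathcal P_t$ be a set of allocations that contains the range of $\pi_t$.

**Assumption 1.** There is $\kappa\ge1$ such that $|\theta^*|\le\kappa$, the ball of radius $1/\kappa$ around $\theta_n$ lies in $\Theta$, $\nabla^2\ell\preceq\kappa\,\mathrm{Id}$, and $\mathbb E[|g|^2\mid x,a]\le\kappa$. The following also hold for each $t$ and $p\in\mathcal P_t$, with $H=H_t(p)$, $I=I_t(p)$, and $P$ the orthogonal projection onto the range of $H$.

1. *Score.* $\mathbb E_pg=0$, $I\preceq\kappa H$, and $\mathbb E_p[|g|^2gg^\top]\preceq\kappa I$.
2. *Curvature.* $\mathbb E_p[\ell(\theta)-\ell(\theta_n)]\ge\kappa^{-1}\|\theta-\theta_n\|_H^2$ for $\theta\in\Theta$.
3. *Envelope.* There is a matrix $Q=Q(t,p,X,A,R)$ with $\mathbb E_pQ\preceq\kappa H$ such that, almost surely, for all $\theta\in\Theta$ and $u\in\mathbb R^d$,
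$$\nabla^2\ell(\theta)\preceq Q\preceq\kappa\,\mathrm{Id},\qquad |(\nabla^2\ell(\theta)-\nabla^2\ell(\theta_n))u|\le\kappa\|\theta-\theta_n\|_Q\|u\|_Q .$$
4. *Range.* Either (a) $\|\theta-\theta_n\|_Q\le\kappa$ and $|P(\theta-\theta_n)|\le\kappa\sqrt d$ on $\Theta$, or (b) the estimator is unconstrained least squares. Case (b) means that $\Theta=\mathbb R^d$, $\ell=\frac12(R-\phi^\top\theta)^2$ and $Q=\phi\phi^\top$ for features $\phi=\phi(X,A)$, and that the noise has conditional mean zero and conditional fourth moment at most $\kappa$.

Curvature is measured against $H$ itself, so small eigenvalues are allowed.

**Example 1 (Generalized linear models).** Let $\ell=l(\phi^\top\theta,R)$, with $|\phi|,|\theta^*|\le M$. Suppose $\Theta$ contains the ball of radius $1/M$ around $\theta_n$, and $|\phi^\top\theta|\le M$ and $|\theta|\le M\sqrt d$ on $\Theta$. Suppose $1/M\le l''\le M$ and $|l'''|\le M$ on $[-M,M]$. Finally, let $\varepsilon=l'(\phi^\top\theta_n,R)$ satisfy

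$$\mathbb E[\varepsilon\mid x,a]=0,\qquad \mathbb E[\varepsilon^4\mid x,a]\le M\,\mathbb E[\varepsilon^2\mid x,a]<\infty .$$

Then $g=\varepsilon\phi$, $\mathbb E[\varepsilon^2\mid x,a]\le M$, and $\nabla^2\ell$ lies between $\phi\phi^\top/M$ and $Q=M\phi\phi^\top$. Assumption 1 follows for **all** allocations and context distributions, with $\kappa$ depending only on $M$. This covers linear, logistic and Poisson regression. For least squares, case 4(b) removes the need to bound $\Theta$.

**Example 2 (The setting of [6]).** That paper assumes $\mathbb E_p[\ell(\theta)-\ell(\theta_n)]\ge\mu|P(\theta-\theta_n)|^2$. It also assumes Lipschitz bounds $c_1,c_2$ on the loss and its Hessian in terms of $|P(\theta-\theta_n)|$, and bounds $c_3,c_4$ on the gradient and Hessian. We read these as its proof uses them: the constants do not depend on the history, $\theta_n$ stays in the interior of $\Theta$, and $\ell$ depends on $\theta$ through $P\theta$.

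Then $2\mu P\preceq H\preceq c_4P$, $I\preceq c_3^2P$, and $|P(\theta-\theta_n)|\le c_1/\mu$. So Assumption 1 holds with $Q=c_4P$. We do not need the further assumptions in [6] that $\hat\theta_t$ is interior and that $n^{-1/2}\sum_i(\nabla^2\ell_i(\hat\theta_t)-\nabla^2\ell_i(\theta_n))\to0$.

## 3 Rates for Batch Adaptive Experiments

### 3.1 The Gaussian Experiment without a Spectral Gap

**Definition 1.** Let $\mathcal K_t(p)$ be the law of $(G,H_t(p),I_t(p))$, where $G\sim N(H_t(p)\theta^*,I_t(p))$. The *sequential Gaussian experiment* is the sequence $S_t=(G_t,H_t,I_t)$ with conditional laws $\mathcal K_t(\pi_t(S_{0:t-1}))$. Its approximation error is

$$\mathcal E_{n,T}(\pi)=\sup_f\big|\mathbb Ef(\hat S_{0:T-1})-\mathbb Ef(S_{0:T-1})\big|,$$

where $f$ ranges over 1-Lipschitz functions with values in $[0,1]$.

We first compare the two transition laws in the quadratic Wasserstein distance $W_2$.

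**Theorem 1.** *Under Assumption 1, there is $C$ depending only on $\kappa$ such that*

$$\sup_{p\in\mathcal P_t}W_2\big(\hat{\mathcal K}_t(p),\mathcal K_t(p)\big)\le Cd/\sqrt n .$$

*For an absolute constant $\kappa$ and all $n\ge d\ge2$, there is an instance in which this distance is at least $(d-1)/(20\sqrt n)$.*

The proof is in Appendix A.1. The estimator need not be consistent in rarely sampled directions. We therefore control the expansion through the decrease in empirical loss, which is of order $d$ for every design.

**Corollary 1.** *Fix $d,T,\kappa,\theta^*$, the context distributions and a policy $\pi$. Let Assumption 1 hold for all large $n$. Suppose $H_t(p)$ and $I_t(p)$ converge as $n\to\infty$ for each $p\in\mathcal P_t$, and define $S$ using their limits. If each $\pi_t$ is almost surely continuous at $S_{0:t-1}$ in the distance (1) below, then $\hat S_{0:T-1}\Rightarrow S_{0:T-1}$. In particular,*

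$$(\hat\Psi_0,\dots,\hat\Psi_{T-1})\Rightarrow(G_0,\dots,G_{T-1}).$$

The distance between allocations is of Hellinger type:

$$\mathsf h_t(p,p')^2=\int\sum_a\Big(\sqrt{p(a\mid x)}-\sqrt{p'(a\mid x)}\Big)^2\,d\mu_t(x).\tag{1}$$

Continuity for each $(x,a)$ implies continuity in $\mathsf h_t$ by dominated convergence. With Example 2, the corollary thus recovers the limit theorem of [6]. With Example 1, it covers policies whose probabilities approach zero.

### 3.2 How the Error Grows with the Horizon

For $\alpha\in(0,2]$ and $L\ge1$, let $\Pi_\alpha(L)$ be the class of policies with

$$\mathsf h_t(\pi_t(s),\pi_t(s'))^2\le L\|s-s'\|^\alpha\qquad\text{for all }t,s,s'.$$

Since $(\sqrt p-\sqrt{p'})^2\le|p-p'|$, this contains the $\alpha$-Hölder policies for $\alpha\le1$. For $\alpha>1$, it contains the policies that depend only on the vector coordinates and have $(\alpha-1)$-Hölder gradients. Indeed, a nonnegative function $f$ of this kind satisfies Glaeser's inequality $|\nabla f|\le Cf^{1-1/\alpha}$, so $f^{1/\alpha}$ is Lipschitz. The policies for which [7] proves the rate $n^{-1/6}$ have $\alpha=2$.

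Our lower bounds use the *two-armed coin model*. It has no contexts, $K=d=2$, $\theta^*=0$, rewards uniform on $\{-1,1\}$, and unconstrained loss $\frac12(R-\theta_A)^2$. It satisfies Assumption 1 for all allocations with $\kappa=2$. The following is our main result.

**Theorem 2.** *Let $\gamma=\alpha/2$, $T\ge1$ and $n\ge2$.*

*(a) Under Assumption 1, there is $C_1=C_1(\kappa,L)$ such that every $\pi\in\Pi_\alpha(L)$ satisfies*

$$\mathcal E_{n,T}(\pi)\le C_1^{\,1+\gamma+\dots+\gamma^{T-1}}\big(d/\sqrt n\big)^{\gamma^{T-1}} .$$

*(b) In the coin model with $\alpha<2$, there are $c,C>0$ depending only on $\alpha$ and $L$ such that*

$$c\,n^{-\gamma^{T-1}/2}\le\sup_{\pi\in\Pi_\alpha(L)}\mathcal E_{n,T}(\pi)\le C\,n^{-\gamma^{T-1}/2}.$$

*For $\alpha=2$, the supremum is at least $cn^{-1/2}$. If also $L\ge6^4$, it is at least $c\min(1,4^Tn^{-1/2})$.*

*(c) In the coin model, fix $\alpha<2$, $T\ge2$ and $\eta>0$. There are $L$, $c>0$ and a single policy $\pi\in\Pi_\alpha(L)$, independent of $n$, such that $\mathcal E_{n,T}(\pi)\ge c\,n^{-\gamma^{T-2}/2-\eta}$ for all large $n$.*

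The proofs are in Appendices A.2 and A.3. The policies and test functions in the lower bounds use only $\hat\Psi$, so these bounds apply to the statistic studied in [6].

The constants in (b) do not depend on $T$. Hence, for $\alpha<2$, the worst-case error tends to zero **if and only if**

$$\log_{2/\alpha}\log n-T\to\infty .$$

For $\alpha=2$ and large $L$, the critical horizon is of order $\log n$. In particular, the exponential dependence on $T$ in [7] cannot be avoided. Part (c) shows that slow rates also occur for policies that do not depend on $n$.

A common safeguard is to bound sampling probabilities from below. Let $\Pi^\delta(L)$ be the class of policies with $\pi_t(a\mid x,s)\ge\delta$ and

$$\sum_a|\pi_t(a\mid x,s)-\pi_t(a\mid x,s')|\le L\|s-s'\|\qquad\text{for all }t,x,s,s'.$$

**Theorem 3.** *Fix $T\ge2$ and $L\ge2$. Let $n\ge16$, $\delta\in[0,1/4]$ and $\rho=\max(\delta,n^{-1/2})$. Under Assumption 1, every $\pi\in\Pi^\delta(L)$ satisfies*

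$$\mathcal E_{n,T}(\pi)\le C\,n^{-1/2}\rho^{\,2^{1-T}-1},\qquad C=C(\kappa,d,K,L,T).$$

*In the coin model, the supremum over $\Pi^\delta(L)$ is at least $c(T)\,n^{-1/2}\rho^{\,2^{1-T}-1}$.*

The proof is in Appendix A.4. A floor of $n^{-1/2}$ gives each arm about $\sqrt n$ observations per batch, yet it leaves the worst-case order unchanged. A floor of $n^{-1/2+\eta}$ gives error $O(n^{-\eta})$ for every fixed horizon.

### 3.3 Validity of the Posterior Dynamics

When $I_t=\sigma^2H_t$, the dynamic program of [6] uses the conjugate updates

$$\Sigma_t^{-1}=\Sigma_0^{-1}+\sigma^{-2}\sum_{j<t}H_j,\qquad \Sigma_t^{-1}\beta_t=\Sigma_0^{-1}\beta_0+\sigma^{-2}\sum_{j<t}G_j.\tag{2}$$

Fix any $\sigma>0$, $\beta_0$ and $\Sigma_0\succ0$, and define $(\hat\beta_t,\hat\Sigma_t)$ by using $(\hat\Psi_j,\hat H_j)$ in (2). A *posterior sampling policy* assigns each unit by a fixed measurable function of its context and an independent draw from the current Gaussian posterior. Thompson sampling is the main example.

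**Corollary 2.** *Under Assumption 1 and a posterior sampling policy, the two experiments can be coupled so that*

$$\mathbb E\Big[\|\hat S_{0:T-1}-S_{0:T-1}\|+\max_{t\le T}\big(|\hat\beta_t-\beta_t|+\|\hat\Sigma_t-\Sigma_t\|\big)+\max_{t<T}\mathsf h_t(\hat p_t,p_t)\Big]\le\frac C{\sqrt n}.$$

*Here $\hat p_t,p_t$ are the allocations in the two experiments, and $C$ depends only on $\kappa,d,T,\sigma,\beta_0,\Sigma_0$.*

The proof is in Appendix B. For these policies, the Gaussian model therefore evaluates any Lipschitz objective of the allocations and posterior states to within $O(n^{-1/2})$.

## 4 Discussion

The closest results are the limit theorem of [6] and the rates of [7]. Hirano and Porter [10] and Higbee [9] prove asymptotic representation theorems for batched designs, and Shi and Li [16] derive a further qualitative Gaussian limit. Niu and Ren [12] give bounded Lipschitz rates for weighted inverse probability estimators in two-stage experiments. With adaptive weights and a vanishing floor $\delta$, their bound is $\delta^{1/2}+(n\delta)^{-1/2}$. Their statistic and limit differ from ours, so that bound and Theorem 3 do not imply one another. Normal approximation rates for non-adaptive M-estimators [3, 15] assume a nondegenerate Hessian.

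Several of our tools come from earlier work. The envelope condition is modeled on Bach's generalized self-concordance [2]. Proposition 1 uses the offset symmetrization of Liang, Rakhlin and Sridharan [11]. Proposition 2 follows Bonis's exchangeable pair method [4]. Sharper Wasserstein bounds for sums are due to Fang, Su, Wang and Wang [8] and Ruan [13], and we prove the version we need only for completeness. Propagating one-step errors by coupling is standard in Markov chain perturbation theory [14].

Our lower bounds concern designed policies, and Corollary 2 shows that a natural policy can do much better. We give no general rate for discontinuous policies. We also do not treat the posterior update based on the pseudoinverse of $\hat I_t$, which is discontinuous where the rank changes.

## Appendix A. Derivations for the Sequential Gaussian Experiment

### A.1 Proof of Theorem 1

Fix $t$ and $p\in\mathcal P_t$ and drop them from the notation. Constants $C$ depend only on $\kappa$. Put

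$$F=\sum_i\ell_i,\quad \mathbf g=\nabla F(\theta_n),\quad \mathbf H=\nabla^2F(\theta_n),\quad \mathbf Q=\sum_iQ_i,$$

and let $\Delta=\hat\theta-\theta_n$ and $\Lambda=F(\theta_n)-F(\hat\theta)\ge0$. We use two propositions, proved in Sections A.1.1 and A.1.2.

**Proposition 1.** $\big\|\Lambda+\|\Delta\|_{\mathbf Q}^2\big\|_{L^2}\le Cd$.

**Proposition 2.** $W_2\big(n^{-1/2}\mathbf g,\,N(0,I)\big)\le8\sqrt\kappa\,d/\sqrt n$.

**The gradient at the minimizer.** Optimality gives $\langle\nabla F(\hat\theta),\theta-\hat\theta\rangle\ge0$ for all $\theta\in\Theta$. Minimizing over the ball of radius $1/\kappa$ around $\theta_n$ and then using convexity, we get

$$\kappa^{-1}|\nabla F(\hat\theta)|\le\langle\nabla F(\hat\theta),\theta_n-\hat\theta\rangle\le\Lambda.\tag{3}$$

**Linearization.** Let $E(\theta)=\nabla^2F(\theta)-\mathbf H$. The envelope condition and Cauchy–Schwarz give

$$|E(\theta)u|\le\kappa\|\theta-\theta_n\|_{\mathbf Q}\|u\|_{\mathbf Q}.\tag{4}$$

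Taylor's formula reads $\nabla F(\hat\theta)=\mathbf g+\mathbf H\Delta+\int_0^1E(\theta_n+s\Delta)\Delta\,ds$. Since $\sqrt n\,\hat\Psi=(\mathbf H+E(\hat\theta))(\theta_n+\Delta)$,

$$\sqrt n\,\hat\Psi=\mathbf H\theta_n-\mathbf g+\nabla F(\hat\theta)-\int_0^1E(\theta_n+s\Delta)\Delta\,ds+E(\hat\theta)(\theta_n+\Delta).$$

We have $\|\theta_n\|_{\mathbf Q}^2\le n\kappa|\theta_n|^2\le\kappa^3$. Hence (3) and (4) imply

$$\Big|\hat\Psi-\frac{\mathbf H}n\theta^*+\frac{\mathbf g}{\sqrt n}\Big|\le\frac C{\sqrt n}\big(\Lambda+\|\Delta\|_{\mathbf Q}^2+\|\Delta\|_{\mathbf Q}\big).$$

By Proposition 1, the right side has $L^2$ norm at most $Cd/\sqrt n$.

**The two matrices.** Assumption 1 gives $\|\nabla^2\ell\|_F^2\le\kappa^2d$ and $\mathbb E|g|^4\le\kappa\operatorname{tr}I\le\kappa^2$. By independence,

$$\mathbb E\|\mathbf H/n-H\|_F^2\le\frac{\kappa^2d}n,\qquad \mathbb E\Big\|\frac1n\sum_ig_ig_i^\top-I\Big\|_F^2\le\frac{\kappa^2}n .$$

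From (4), $\|\hat H-\mathbf H/n\|\le C\|\Delta\|_{\mathbf Q}/\sqrt n$. Also $|\nabla\ell_i(\hat\theta)-g_i|^2\le\kappa\|\Delta\|_{Q_i}^2$, so

$$\Big\|\hat I-\frac1n\sum_ig_ig_i^\top\Big\|\le2\Big(\frac1n\sum_i|g_i|^2\Big)^{1/2}\Big(\frac\kappa n\|\Delta\|_{\mathbf Q}^2\Big)^{1/2}+\frac\kappa n\|\Delta\|_{\mathbf Q}^2 .$$

By Cauchy–Schwarz and Proposition 1, this has $L^2$ norm at most $Cd/\sqrt n$. Thus $\hat S$ is within $Cd/\sqrt n$ in $L^2$ of $(H\theta^*-n^{-1/2}\mathbf g,H,I)$. Proposition 2 completes the upper bound.

**Lower bound.** Take $K=d-1$ arms, sampled uniformly, with features $\phi_a=e_0+e_a$, where $e_0,\dots,e_K$ is the standard basis. Let $\Theta=[-1,1]^d$, $\theta^*=0$ and $l(u,r)=e^u-ru$, with $R$ uniform on $\{1/2,3/2\}$. This is an instance of Example 1 with an absolute constant $M$.

Let $N_a$ and $\bar R_a$ be the count and mean reward of arm $a$. Every minimizer has $\phi_a^\top\hat\theta=\log\bar R_a$ whenever $N_a>0$, because these values are jointly feasible. Therefore

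$$\langle e_0,\hat\Psi\rangle=n^{-1/2}\sum_{a:N_a>0}N_a\bar R_a\log\bar R_a .$$

On $[1/2,3/2]$ we have $y\log y\ge(y-1)+(y-1)^2/3$. The expectation is thus at least $K\,\mathbb P(N_1>0)/(12\sqrt n)\ge K/(20\sqrt n)$. The corresponding Gaussian coordinate has mean zero. ∎

#### A.1.1 Proof of Proposition 1

For independent centered vectors $Y_i$, expanding the fourth power gives

$$\mathbb E\Big|\sum_iY_i\Big|^4\le3\Big(\sum_i\mathbb E|Y_i|^2\Big)^2+\sum_i\mathbb E|Y_i|^4.\tag{5}$$

In case 4(b), $\|\Delta\|_{\mathbf Q}^2=2\Lambda=|\mathsf P\varepsilon|^2$. Here $\varepsilon\in\mathbb R^n$ is the noise and $\mathsf P$ projects onto the column space of the design matrix. Apply (5) to $Y_i=\varepsilon_i\mathsf Pe_i$, conditionally on the design. The claim follows from $\mathsf P_{ii}\le1$ and $\operatorname{tr}\mathsf P\le d$.

Now assume 4(a). For $u\in\Theta-\theta_n$, define

$$b_i(u)=\ell_i(\theta_n+u)-\ell_i(\theta_n)-\langle g_i,u\rangle,\qquad q_i(u)=\|u\|_{Q_i}^2,\qquad w_i=2\eta q_i-b_i,$$

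where $\eta=1/(6\kappa^2)$. The curvature and envelope conditions give $\mathbb Eb_i(u)\ge3\eta\,\mathbb Eq_i(u)+\|u\|_H^2/(2\kappa)$. Hence

$$\Lambda+\eta\|\Delta\|_{\mathbf Q}^2=-\langle\mathbf g,\Delta\rangle+\sum_i(\eta q_i-b_i)(\Delta)\le A_1+A_2,$$

where

$$A_1=\sup_u\Big\{-\langle\mathbf g,u\rangle-\frac n{2\kappa}\|u\|_H^2\Big\},\qquad A_2=\sup_u\sum_i\big(w_i-\mathbb Ew_i-\eta q_i-\eta\,\mathbb Eq_i\big)(u).$$

Both suprema are nonnegative, since $u=0$ is allowed.

**Bounding $A_1$.** Since $I\preceq\kappa H$, the vector $\mathbf g$ lies in the range of $H$ almost surely. With $M=nH+\mathrm{Id}$, we have $n\|u\|_H^2\ge\|Pu\|_M^2-\kappa^2d$. Thus

$$A_1\le\frac\kappa2\big(|M^{-1/2}\mathbf g|^2+d\big).$$

For $Y_i=M^{-1/2}g_i$, the score condition gives

$$n\mathbb E|Y_i|^2=n\operatorname{tr}(M^{-1}I)\le\kappa d,\qquad n\mathbb E|Y_i|^4\le n\mathbb E\big[|g|^2g^\top M^{-1}g\big]\le\kappa^2d .$$

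By (5), $\|A_1\|_{L^2}\le Cd$.

**Bounding $A_2$.** Replace the expectations in $A_2$ by an independent copy of the sample, using Jensen's inequality. Then swap each observation with its copy according to independent random signs $\sigma_i$. The terms $q_i+q_i'$ are unchanged by the swaps, so

$$\|A_2\|_{L^2}\le2\Big\|\sup_u\big\{\xi(u)-\eta\|u\|_{\mathbf Q}^2\big\}\Big\|_{L^2},\qquad \xi(u)=\sum_i\sigma_iw_i(u).$$

Since $0\preceq\nabla^2\ell_i\preceq Q_i$, we have $|\langle\nabla b_i(u),v\rangle|\le\|u\|_{Q_i}\|v\|_{Q_i}\le\kappa\|v\|_{Q_i}$. Also $|q_i(u)-q_i(u')|\le2\kappa\|u-u'\|_{Q_i}$. Hence $|w_i(u)-w_i(u')|\le2\kappa\|u-u'\|_{Q_i}$.

Condition on the data. By Hoeffding's inequality [5], $\xi$ has sub-Gaussian increments for the seminorm $2\kappa\|\cdot\|_{\mathbf Q}$, and $\xi(0)=0$. A ball of radius $r$ for $\|\cdot\|_{\mathbf Q}$ is covered by $(3r/s)^d$ balls of radius $s\le r$.

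Let $N(r)$ be the supremum of $|\xi(u)|$ over admissible $u$ with $\|u\|_{\mathbf Q}\le r$. Dudley's tail bound [17, Theorem 8.1.6] gives $N(r)\le Cr(\sqrt d+y)$ with probability at least $1-2e^{-y^2}$. So $\|N(r)\|_{L^6}\le Cr\sqrt d$. With $r_j=2^j\sqrt d$,

$$\sup_u\big\{\xi(u)-\eta\|u\|_{\mathbf Q}^2\big\}\le N(r_0)+\sum_{j\ge0}\big(N(r_{j+1})-\eta r_j^2\big)_+\le N(r_0)+\sum_{j\ge0}\frac{N(r_{j+1})^3}{\eta^2r_j^4}.$$

The conditional $L^2$ norm of the right side is at most $Cd\,(1+\sum_j2^{-j})$, whatever the data. Hence $\|A_2\|_{L^2}\le Cd$. ∎

#### A.1.2 Proof of Proposition 2

Let $k=\operatorname{rank}I$. The case $k=0$ is trivial. Write $I=BB^\top$ with $B\in\mathbb R^{d\times k}$, and $g_i=\sqrt n\,BX_i$ with $\operatorname{Cov}(X_i)=\mathrm{Id}_k/n$. Let $W=\sum_iX_i$, let $Z$ be an independent standard normal vector, and put $Y=W+\tau Z$ for $\tau>0$.

The path $BY/\sqrt{1+\tau^2}$ joins $BW$ to $BZ$ and has derivative $B(Z-\tau W)/(1+\tau^2)^{3/2}$. Its laws solve the continuity equation, with velocity equal to the conditional mean of this derivative given the position. The $W_2$ length of such a curve is at most the integral of the $L^2$ norm of its velocity [1, Theorem 8.3.1]. Therefore

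$$W_2(BW,BZ)\le\int_0^\infty(1+\tau^2)^{-3/2}\,\big\|\mathbb E[B(\tau W-Z)\mid Y]\big\|_{L^2}\,d\tau.\tag{6}$$

Take independent copies $X_i'$ and set

$$D_i=X_i'-X_i,\qquad \chi_i=\mathbf 1\{|D_i|\le\tau\},\qquad a_i=\frac{D_i}{2\tau},\qquad M(a)=e^{\langle a,Z\rangle-|a|^2/2}.$$

For bounded measurable $v$, a Gaussian shift gives

$$\mathbb E[BD_i\chi_iM(a_i)v(Y)]=\mathbb E[BD_i\chi_i\,v(W+D_i/2+\tau Z)]=0 .$$

The last equality holds because swapping $X_i$ and $X_i'$ fixes $W+D_i/2$ and changes the sign of $D_i$. Define $\zeta_i=\tau BD_i(\chi_iM(a_i)-1)-BZ/n$. Then

$$\mathbb E\Big[\sum_i\zeta_i\,\Big|\,Y\Big]=\mathbb E[B(\tau W-Z)\mid Y].$$

It suffices to bound $\|\sum_i\zeta_i\|_{L^2}$. Given $Z$, the $\zeta_i$ are i.i.d., and we drop the index for a single copy. Put $m^2=n\mathbb E[|BD|^2|D|^2]$. Since

$$\mathbb E[(\chi M(a)-1)^2\mid D]=\chi(e^{|a|^2}-1)+1-\chi\le|D|^2/\tau^2,$$

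we have $\|\sum_i(\zeta_i-\mathbb E[\zeta_i\mid Z])\|_{L^2}\le m$.

For the conditional mean, use $\mathbb EDD^\top=2\,\mathrm{Id}/n$ and the symmetry of $D$:

$$n\mathbb E[\zeta\mid Z]=n\tau\,\mathbb E\Big[BD\Big\{\chi\Big(\frac{M(a)-M(-a)}2-\langle a,Z\rangle\Big)-(1-\chi)\langle a,Z\rangle\Big\}\,\Big|\,Z\Big].$$

For fixed $|a|\le1/2$, the term in round brackets has squared $L^2$ norm $\sinh(|a|^2)-|a|^2\le|a|^6$. By Minkowski's inequality,

$$\|n\mathbb E[\zeta\mid Z]\|_{L^2}\le n\,\mathbb E\Big[|BD|\Big(\chi\frac{|D|^3}{8\tau^2}+(1-\chi)\frac{|D|}2\Big)\Big].$$

The integral of the right side over $\tau>0$ is $\frac58n\mathbb E[|BD||D|^2]\le\frac58m\sqrt{2k}$. The weight in (6) is at most one and integrates to one, so $W_2(BW,BZ)\le2m\sqrt k$. Finally, with $I^\dagger$ the pseudoinverse,

$$m^2\le\frac8n\Big(\mathbb E\big[|g|^2g^\top I^\dagger g\big]+k\operatorname{tr}I\Big)\le\frac{16\kappa k}n.\qquad∎$$

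### A.2 Proof of Theorem 2(a) and Corollary 1

**Changing the allocation.** For any two allocations,

$$W_2(\mathcal K_t(p),\mathcal K_t(p'))\le C\,\mathsf h_t(p,p').\tag{7}$$

To see this, note that $\int\sum_a|p-p'|\,d\mu_t\le2\mathsf h_t$ by Cauchy–Schwarz. So $H_t$, $I_t$ and $H_t\theta^*$ each change by at most $C\mathsf h_t$. For the noise, take a centered Gaussian pair $(N,N')$ with covariance

$$\int\sum_a\begin{pmatrix}p&\sqrt{pp'}\\\sqrt{pp'}&p'\end{pmatrix}\otimes\mathbb E[gg^\top\mid x,a]\,d\mu_t(x).$$

Its marginal covariances are $I_t(p)$ and $I_t(p')$, and $\mathbb E|N-N'|^2\le\kappa\,\mathsf h_t^2$.

**The coupling.** Build both experiments epoch by epoch. Given the joint past $\mathcal F_t$, let $\hat p_t=\pi_t(\hat S_{0:t-1})$ and $p_t=\pi_t(S_{0:t-1})$. Draw $(\hat S_t,S_t)$ from an optimal coupling of $\hat{\mathcal K}_t(\hat p_t)$ and $\mathcal K_t(p_t)$. Optimal couplings can be chosen measurably [18, Corollary 5.22], and each sequence has its required law.

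Put $\epsilon=d/\sqrt n$, $e_t=\|\hat S_t-S_t\|$ and $m_t=\max_{j\le t}e_j$. Theorem 1 and (7) give

$$\mathbb E[e_t^2\mid\mathcal F_t]^{1/2}\le C\big(\epsilon+\mathsf h_t(\hat p_t,p_t)\big),\qquad \hat p_0=p_0.\tag{8}$$

**Theorem 2(a).** We may assume $\epsilon\le1$. Let $y_t=\max(\epsilon,\mathbb E\min(1,m_t))\le1$. Since $\mathsf h_t\le\sqrt2$, membership in $\Pi_\alpha(L)$ gives

$$\mathsf h_t(\hat p_t,p_t)\le\sqrt{2L}\,\min(1,m_{t-1})^\gamma .$$

By (8) and Jensen's inequality, $y_0\le C_1\epsilon$ and

$$y_t\le y_{t-1}+C\epsilon+C\sqrt{2L}\,y_{t-1}^\gamma\le C_1y_{t-1}^\gamma .$$

Iterating proves the claim, since $\mathcal E_{n,T}(\pi)\le y_{T-1}$. ∎

**Corollary 1.** Use the same construction, with the limiting kernels $\mathcal K_t^\infty$ for $S$. This adds $W_2(\mathcal K_t(p_t),\mathcal K_t^\infty(p_t))$ to the right side of (8). The law of $S$ does not depend on $n$, so the expectation of this term vanishes by bounded convergence.

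Suppose $m_{t-1}\to0$ in probability. Then $(\hat S_{0:t-1},S_{0:t-1})\Rightarrow(S_{0:t-1},S_{0:t-1})$. The continuous mapping theorem and $\mathsf h_t\le\sqrt2$ give $\mathbb E\,\mathsf h_t(\hat p_t,p_t)\to0$. Hence $\mathbb Ee_t\to0$, and induction on $t$ finishes the proof. ∎

### A.3 Proof of Theorem 2(b) and (c)

The upper bound in (b) follows from (a), since $\sum_j\gamma^j\le1/(1-\gamma)$.

In the coin model we use allocations $(q_t,1-q_t)$. Let $\hat\psi_t$ and $\psi_t$ be the first coordinates of $\hat\Psi_t$ and $G_t$. Then

$$\hat\psi_t=n^{-1/2}\sum_{i:A_{t,i}=1}R_{t,i}\in n^{-1/2}\mathbb Z,\qquad \psi_t=\sqrt{q_t}\,Z_t,$$

where the $Z_t$ are independent standard normal variables.

**Part (b).** Let $\varphi(u)=u^2/(2+2u^2)$, and consider the policy

$$q_0=1/n,\qquad q_t=\varphi\big(\sqrt{L_0}\,|\psi_{t-1}|^\gamma\big),\qquad 1\le L_0\le L.$$

The function $\sqrt\varphi$ is $2^{-1/2}$-Lipschitz. For $q,q'\le1/2$ we have $|\sqrt{1-q}-\sqrt{1-q'}|\le|\sqrt q-\sqrt{q'}|$. So the policy lies in $\Pi_\alpha(L)$. For $\alpha=1$ it is also Lipschitz in the usual sense.

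In the finite experiment, arm 1 is missed in the first batch with probability $(1-1/n)^n\ge1/4$. It is then never sampled again. Hence $\mathbb P(\hat\psi_t=0)\ge1/4$ for every $t$.

In the Gaussian experiment, let $v_t=\mathbb E|\psi_t|^{-1/2}$. We have $\mathbb E|Z_0|^{-1/2}<2$ and $\varphi(u)\ge\frac14\min(1,u)^2$ for $u\ge0$. By Jensen's inequality,

$$v_0\le2q_0^{-1/4},\qquad v_t\le3\big(1+L_0^{-1/4}v_{t-1}^\gamma\big).$$

For $\gamma<1$ and $L_0=1$, induction gives

$$v_t\le6^{1/(1-\gamma)}q_0^{-\gamma^t/4}.\tag{9}$$

For $\gamma=1$ and $L_0=6^4$, it gives $v_t\le6+2^{1-t}n^{1/4}$.

Let $\bar v\ge1$ be any upper bound on $v_t$. Set $\tau=(8\bar v)^{-2}$ and use the test function $f=(\tau-|\psi_t|)_+$. Its mean in the finite experiment is at least $\tau/4$. By Markov's inequality, its Gaussian mean is at most $\tau\sqrt\tau\,\bar v=\tau/8$. Thus

$$\mathcal E_{n,T}(\pi)\ge\bar v^{-2}/512 .$$

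Taking $t=T-1$ proves the two bounds that depend on $T$. Taking $t=0$ gives $cn^{-1/2}$.

**Part (c).** Choose an integer $k$ with $1/(2k)\le\eta$ and $b:=k\gamma^{T-2}/2\ge2$. Use

$$q_0=\tfrac12,\qquad q_1=\varphi(|\psi_0|^k),\qquad q_t=\varphi(|\psi_{t-1}|^\gamma)\quad(t\ge2).$$

The function $\sqrt{\varphi(|\psi|^k)}$ is bounded and Lipschitz, so this policy lies in $\Pi_\alpha(L)$ for some $L$.

Let $r=n^{-1/(2k)}$. By the Berry–Esseen theorem, $\mathbb P(|\hat\psi_0|\le r)\ge cr$ for large $n$. On this event, arm 1 has probability at most $1/n$ in epoch 1. Hence $\mathbb P(\hat\psi_{T-1}=0)\ge cr/4$.

In the Gaussian experiment, apply (9) from epoch 1 onward:

$$\mathbb E\big[|\psi_{T-1}|^{-1/2}\mid\psi_0\big]\le C\min(1,|\psi_0|)^{-b}.$$

Since $\psi_0$ has bounded density and $b\ge2$, for $u\in(0,1)$ we get

$$\mathbb P(|\psi_{T-1}|\le u^{2b})\le C\,\mathbb E\min\big\{1,\,u^b\min(1,|\psi_0|)^{-b}\big\}\le C'u .$$

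Take $u=cr/(8C')$ and the test function $(u^{2b}-|\psi_{T-1}|)_+$. Its two means differ by at least $u^{2b}cr/8$, a constant multiple of $n^{-\gamma^{T-2}/2-1/(2k)}$. ∎

### A.4 Proof of Theorem 3

**Upper bound.** Constants may now depend on $\kappa,d,K,L,T$. Since $\Pi^\delta(L)\subset\Pi_1(L)$, Theorem 2(a) covers $\delta\le n^{-1/2}$. Assume $\delta>n^{-1/2}$. For a test function $f$, define $V_{T-1}=f$ and

$$V_{t-1}(s)=\int V_t(s,y)\,\mathcal K_t(\pi_t(s))(dy),$$

so that $V_{-1}=\mathbb Ef(S_{0:T-1})$. Put $\gamma_t=2^{t+1-T}$. We show by backward induction that, with $r=\|s-s'\|$,

$$|V_t(s)-V_t(s')|\le Cr^{\gamma_t},\qquad |V_t(s)-V_t(s')|\le C\delta^{\gamma_t-1}r.\tag{10}$$

Both bounds hold for $t=T-1$. Suppose they hold for some $t\ge1$. By (7), the kernels at $s$ and $s'$ are within $Cr^{1/2}$ in $W_2$. So $|V_{t-1}(s)-V_{t-1}(s')|\le C(r^{\gamma_t}+r^{\gamma_t/2})$. As $V_{t-1}$ takes values in $[0,1]$, the first bound follows for $t-1$.

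For the second bound it suffices to treat $r\le\delta/(2L)$, because the state space is convex. Let $(H,I)$ and $(H',I')$ be the matrices under $\pi_t(s)$ and $\pi_t(s')$. They differ by at most $Cr$. In

$$V_{t-1}(s)=\mathbb E\,V_t\big(s,(H\theta^*+N,H,I)\big),\qquad N\sim N(0,I),$$

first replace $s,H,I$ by $s',H',I'$ while keeping the law of $N$. This costs at most $C\delta^{\gamma_t-1}r$.

It remains to change the covariance of $N$ inside the $\gamma_t$-Hölder function $h(z)=V_t(s',(H'\theta^*+z,H',I'))$. Let

$$J=\int\sum_a\mathbb E[gg^\top\mid x,a]\,d\mu_t(x).$$

Then $\|J\|\le K\kappa$, $I\succeq\delta J$, and $-LrJ\preceq I'-I\preceq LrJ$. Hence

$$I=(I-\delta J)+\delta J,\qquad I'=(I-\delta J)+\delta J^{1/2}(\mathrm{Id}+E)J^{1/2}$$

for a symmetric $E$ with $\|E\|\le Lr/\delta\le1/2$.

Let $\bar h$ be the convolution of $h$ with $N(0,I-\delta J)$, and put $w(z)=\bar h(\sqrt\delta J^{1/2}z)-\bar h(0)$. Then $|w(z)|\le C\delta^{\gamma_t/2}(1+|z|)$. Writing $\mathsf n_A$ for the density of $N(0,A)$, the remaining cost is

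$$\Big|\int w\,(\mathsf n_{\mathrm{Id}+E}-\mathsf n_{\mathrm{Id}})\Big|\le C\delta^{\gamma_t/2}\|E\|\le C\delta^{\gamma_{t-1}-1}r .$$

The first inequality follows by differentiating $\mathsf n_{\mathrm{Id}+uE}$ in $u\in[0,1]$. Since $\delta^{\gamma_t-1}\le\delta^{\gamma_{t-1}-1}$, this proves (10).

Finally, telescope and apply Theorem 1 conditionally on the past:

$$\big|\mathbb Ef(\hat S_{0:T-1})-V_{-1}\big|\le\sum_{t=0}^{T-1}\big|\mathbb E[V_t(\hat S_{0:t})-V_{t-1}(\hat S_{0:t-1})]\big|\le Cn^{-1/2}\delta^{2^{1-T}-1}.$$

**Lower bound.** We construct two policies with the same finite experiment and different Gaussian experiments. In the notation of Appendix A.3, both use

$$q_0=\tfrac12,\qquad q_t=\rho+\min(|\psi_{t-1}|,\tfrac12)\quad(t\ge2).$$

In epoch 1, policy $\pi'$ uses $q_1'=\rho$. Policy $\pi$ uses $q_1=\rho+U$, where $U=\operatorname{dist}(\psi_0,n^{-1/2}\mathbb Z)\le\rho/2$. Since $\delta\le\rho\le1/4$, both lie in $\Pi^\delta(2)$. Their finite experiments coincide because $\hat\psi_0\in n^{-1/2}\mathbb Z$.

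Drive both Gaussian experiments with the same $Z_t$. By induction, $q_t\ge q_t'$ and $|\psi_t|\ge|\psi_t'|$. Consider the event that $1/4\le|Z_t|\le1/2$ for all $1\le t\le T-1$. It is independent of $U$, and its probability is positive and depends only on $T$.

On this event the truncation at $1/2$ is inactive. Also $q_1\le2\rho$ and $q_{t+1}\le\rho+\sqrt{q_t}/2$, so $q_t\le2\rho^{2^{1-t}}$. Therefore

$$|\psi_t|-|\psi_t'|=|Z_t|\,\frac{q_t-q_t'}{\sqrt{q_t}+\sqrt{q_t'}}\ge\frac{\rho^{-2^{-t}}}{12}(q_t-q_t'),\qquad q_{t+1}-q_{t+1}'=|\psi_t|-|\psi_t'| .$$

Iterating gives $|\psi_{T-1}|-|\psi_{T-1}'|\ge12^{1-T}\rho^{2^{1-T}-1}U$. The density of $\psi_0$ is bounded below on $[0,1]$, so $\mathbb EU\ge cn^{-1/2}$.

The two Gaussian means of the test function $\min(|\psi_{T-1}|,1/2)$ thus differ by at least $c(T)\,n^{-1/2}\rho^{2^{1-T}-1}$. One of the two policies has error at least half of this. ∎

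## Appendix B. Derivations for the Posterior Dynamics

### B.1 Proof of Corollary 2

Use the coupling of Appendix A.2, and let $\Gamma=1+\max_j|G_j|$. The conditional means and covariances of the $G_j$ are bounded, so each moment of $\Gamma$ is bounded uniformly in $n$.

Since $0\preceq H_j,\hat H_j\preceq\kappa\,\mathrm{Id}$, both posterior covariances lie in a fixed compact set of positive definite matrices. From (2) and the identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$,

$$|\hat\beta_t-\beta_t|+\|\hat\Sigma_t-\Sigma_t\|\le C\,\Gamma\,m_{t-1},\qquad 1\le t\le T.\tag{11}$$

For each context, the two allocations are images of the two posteriors under the same map. Squared Hellinger distance does not increase under a map, and it is at most relative entropy. The formula for Gaussian relative entropy then gives

$$\mathsf h_t(\hat p_t,p_t)\le\mathrm{KL}\big(N(\hat\beta_t,\hat\Sigma_t)\,\|\,N(\beta_t,\Sigma_t)\big)^{1/2}\le C\,\Gamma\,m_{t-1}.\tag{12}$$

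Let $r_t=2-t/T$. By (8), $\|m_0\|_{L^2}\le Cn^{-1/2}$. For $1\le t<T$, combine (8) and (12) with the conditional Jensen inequality and Hölder's inequality:

$$\|m_t\|_{L^{r_t}}\le Cn^{-1/2}+C\|\Gamma m_{t-1}\|_{L^{r_t}}\le Cn^{-1/2}+C'\|m_{t-1}\|_{L^{r_{t-1}}} .$$

By induction, $\|m_{T-1}\|_{L^{1+1/T}}\le Cn^{-1/2}$. Hölder's inequality then gives $\mathbb E[\Gamma m_{T-1}]\le Cn^{-1/2}$. Together with (11) and (12), this proves the corollary. ∎
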